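# Federated LQR Without Similar Dynamics: Global Optimality and Linear Speedup from Cost Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ agents with unknown linear dynamics who seek one feedback gain minimizing their average quadratic cost, and who observe only the total cost of each rollout. Existing global guarantees for this problem require nearly identical dynamics. We remove this requirement. At any level of heterogeneity, one communication round and $\tilde O(1+1/(M\epsilon^2))$ rollouts per agent yield a commonly stabilizing gain within $\epsilon$ of the global optimum, with no heterogeneity bias. A lower bound shows that the rate $1/(M\epsilon^2)$ is optimal among algorithms whose rollouts have bounded expected cost. In the low-heterogeneity regime of Wang, Toso, Mitra and Anderson, the same method achieves the accuracy of their main theorem with $1/(M\epsilon)$ in place of $1/(M\epsilon^2)$. For multi-input systems with nonzero input matrices, all constants in the sample bounds are polynomial in the problem parameters.

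## 1 Introduction

Federated learning lets a fleet of plants share the work of designing a controller. Wang et al. (2026) made this precise for the linear quadratic regulator (LQR). Their Theorem 2 concerns `FedLQR`, a policy gradient method driven by scalar cost observations. If the agents' system matrices are sufficiently close, its iterates stabilize every agent, and its output is $(\epsilon+2\mathcal B)$-optimal for each of them. Here $\mathcal B$ is a bias that grows with the heterogeneity. The method uses $O(\log(1/\epsilon))$ rounds and $\tilde O(1/(M\epsilon^2))$ rollouts per agent.

**Motivation.** Wang et al. justify the closeness assumption by exhibiting dissimilar plants that no single gain stabilizes. But their theorem separately assumes a common stabilizing gain, which already excludes those examples. Three questions remain.

**Q1.** *Can an arbitrarily heterogeneous fleet learn its best common gain?*

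**Q2.** *Does the $M$-fold saving in samples survive?*

**Q3.** *What is the optimal dependence on $\epsilon$?*

**Challenges.** For dissimilar plants, the commonly stabilizing gains can form a disconnected set, with the optimum outside the component of the initial gain. The server therefore needs global information about the costs. Averaging the costs of locally fitted models is not enough, because averaging reduces their variance but not their bias.

**Our Contributions.**

- **No heterogeneity condition.** We learn the globally optimal common gain with linear speedup and one round of communication (Theorems 1 and 2).
- **Stability.** With high probability, the output stabilizes all agents and every rollout uses a gain that stabilizes the plant running it.
- **A faster rate for similar agents.** In the regime of Wang et al., we save a factor $1/\epsilon$ in the leading term. The faster rate also holds at any heterogeneity if the average cost grows quadratically away from its minimizers.
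- **Lower bounds.** Both rates are optimal for rollouts of bounded expected cost. The speedup can disappear when one agent's cost at the optimum is very large (Section 5).

These are guarantees on samples and communication. At high heterogeneity the server must minimize an explicit nonconvex function, and we do not claim that this takes polynomial time.

## 2 Related Work

- **Federated and multitask LQR.** Stamouli et al. (2025) sharpen the bias of Wang et al. using closed-loop measures of heterogeneity. Fujinami et al. (2025) prove that exact policy gradient reaches the minimizer of the average cost. Nguyen-Le and Matni (2026) extend this to resampled systems, and Lee and Matni (2026) to federated methods with local steps. All of these convergence results assume small heterogeneity and exact gradients for each system. Lee and Matni list both restrictions as open directions. Kanakeri et al. (2025) study a different goal, learning one gain for each cluster of agents.

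- **Model-free LQR.** Fazel et al. (2018) established gradient domination, and Malik et al. (2019) obtained $\tilde O(\epsilon^{-2})$ rollouts with one-point cost feedback. Moghaddam et al. (2024) reach $\tilde O(\epsilon^{-1})$ for a single discounted system, using an estimator that also reads a visited state.

- **Statistical tools.** Local bias is the classical obstacle to one-shot averaging (Zhang et al., 2013). We remove it with a sample-split Taylor correction, an existing technique (Jiao and Han, 2017; Koltchinskii and Li, 2023; see also Chang and Kuchibhotla, 2026). Theorem 2 combines safe-set expansion, in the spirit of Sui et al. (2015), with classical Fekete interpolation. The lower bounds use Le Cam's two-point method (Tsybakov, 2009).

## 3 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\mathsf e_j$ for standard basis vectors. Distances between gains, and between tuples of matrices, are Frobenius distances. Transposes of complex matrices are not conjugated. The letter $c$ denotes positive absolute constants that may change between occurrences. With $\kappa$ as defined below, $a\lesssim b$ means $a\le\kappa^c b$.

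## 4 Problem Setup

Agent $i\in[M]$ has unknown dynamics
$$x_{t+1}=A^{(i)}x_t+B^{(i)}u_t,\qquad x_t\in\mathbb R^{n_x},\quad u_t\in\mathbb R^{n_u}.$$
The cost matrices $Q,R\succ0$ are known. Put $d=n_xn_u$.

A *rollout* with gain $K$ and length $\tau\ge1$ draws a fresh $x_0\sim\mathcal D$, applies $u_t=-Kx_t$, and reveals only the number
$$\sum_{t=0}^{\tau-1}x_t^\top(Q+K^\top RK)x_t .$$
This is the feedback used by `FedLQR`. We keep the two standing assumptions of Wang et al.

**Assumption 1.** The initial state has mean zero and covariance $\Sigma_0\succeq\mu I$, and $\|x_0\|\le H$ almost surely.

**Assumption 2.** A gain $K_0$ that stabilizes every agent is given.

For $\theta=(A,B,\Sigma)$ and $F=A-BK$, define
$$C_\tau(K;\theta)=\sum_{t<\tau}\operatorname{tr}\big[(Q+K^\top RK)F^t\Sigma(F^\top)^t\big],\qquad C=C_\infty. \tag{1}$$
Write $C^{(i)}_\tau$ and $C^{(i)}$ when $\theta=(A^{(i)},B^{(i)},\Sigma_0)$. Let $K_i^*$ minimize $C^{(i)}$, and let $K^*$ minimize $C_{\rm avg}=\frac1M\sum_iC^{(i)}$.

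Fix any level $J\ge\max_iC^{(i)}(K_0)$, and set
$$\mathcal G(J)=\{K:\max_iC^{(i)}(K)\le J\},\qquad C^\star_J=\min_{\mathcal G(J)}C_{\rm avg}.$$
Every gain in $\mathcal G(J)$ stabilizes all agents. The minimum is over all components of this set, and **it equals the unconstrained optimum whenever $J\ge\max_iC^{(i)}(K^*)$**. The constants of Wang et al. depend on an analogous cost level.

Finally, $\kappa\ge2$ is a known upper bound on
$$n_x,\ n_u,\ H,\ 1/\mu,\ J,\ \|Q^{\pm1}\|,\ \|R^{\pm1}\|,\ \|A^{(i)}\|,\ \|B^{(i)}\|.$$
No closeness between agents is assumed.

## 5 Limits of Collaboration

In this section, algorithms may be adaptive and communicate freely. Each agent performs at most $T$ rollouts. Fix $\Lambda\ge1$ and $\delta\le1/8$. An algorithm is *correct* on a fleet if, with probability at least $1-\delta$, it returns a gain that is $\epsilon$-optimal for $C_{\rm avg}$ and requests only rollouts with $C^{(i)}_\tau(K)\le\Lambda$. Both `FedLQR` and our algorithms keep their rollout costs bounded in this sense.

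All examples have $n_x=n_u=2$ and $B^{(i)}=Q=R=I$. The initial state is $x_0=e^{Y/2}v$, where $v$ is uniform on the unit circle and $Y$ is independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. Thus $\Sigma_0=\sigma I$ with $\sigma\ge1/2$. We write $c_\Lambda$ for positive constants depending only on $\Lambda$, and assume $\epsilon\le c_\Lambda$.

**Lemma 1 (Two fleets).** *Suppose two fleets share $K_0$ and differ only in $m$ agents, whose matrices $A^{(i)}$ differ by at most $s\le c_\Lambda$ in norm. If no gain is $\epsilon$-optimal for both, then any algorithm correct on both has $T\ge c_\Lambda\log(1/\delta)/(ms^2)$.*

The proof is in Appendix A.7.

**Proposition 1.** *For every $M\ge2$, there are two fleets for which $\|A^{(i)}\|$, $C^{(i)}(K_0)$ and $C^{(i)}(K^*)$ are bounded by an absolute constant, and correctness on both requires*
$$T\ge c_\Lambda\frac{\log(1/\delta)}{M\epsilon^2}.$$

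**Proof.** For $|s|\le1/10$, let
$$X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad \Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad A^{(i)}=2(-1)^iX+s\Omega,\quad K_0=2\Omega .$$
Since $(A^{(i)}-K_0)^2=(4s-s^2)I$, all initial costs are at most an absolute constant $J_0$. Each of the two types of agent makes up at least a third of the fleet, so $C^{(i)}(K^*)\le3J_0$.

Write a commonly stabilizing gain as $K=s\Omega+L$, where
$$L=tI+\omega\Omega+S,\qquad S=\begin{pmatrix}a&b\\b&-a\end{pmatrix}.$$
For either sign, the closed loop $\pm2X-L$ has eigenvalues $-t$ plus or minus the square root of $a^2+(b\mp2)^2-\omega^2$. Stability forces this quantity below $1$. Averaging over the two signs gives
$$\omega^2>\|S\|^2+3. \tag{2}$$
Let $\bar\Sigma_L\succeq I/2$ be the fleet average of $\mathbb E\sum_{k\ge0}x_kx_k^\top$. It depends on $L$ but not on $s$, and
$$C_{\rm avg}(K)=\operatorname{tr}\big[((1+s^2)I+L^\top L)\bar\Sigma_L\big]+2s\operatorname{tr}\big[\Omega^\top L\bar\Sigma_L\big].$$
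Replacing $L$ by $XLX$ conjugates every closed loop by $X$. This preserves the first term and reverses the sign of the second.

Suppose $C_{\rm avg}(K)\le J_0+1$. Then $|\omega|\le c_1$ for an absolute $c_1$, because $C_{\rm avg}(K)\ge\|K\|_F^2/2$. The symmetric part of $\Omega^\top L$ is $\omega I+\Omega^\top S$, so (2) gives
$$\operatorname{sign}(\omega)\operatorname{tr}[\Omega^\top L\bar\Sigma_L]\ge|\omega|-\|S\|\ge\frac{3}{2c_1}.$$
If $s\omega>0$, the replacement therefore lowers the cost by at least $6|s|/c_1$.

Take $s=\pm c_1\epsilon$. Every $\epsilon$-optimal gain then has $s\omega<0$. By (2), its $\Omega$-coefficient $\omega+s$ has the sign of $-s$. No gain is $\epsilon$-optimal for both fleets, and Lemma 1 applies. ∎

For $s=1/10$, inequality (2) keeps $\omega$ positive on the whole component of $K_0$. Any method confined to that component has an error bounded below by a constant, even with exact gradients.

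**Proposition 2.** *There are two fleets, each consisting of identical agents, for which correctness requires $T\ge c_\Lambda\log(1/\delta)/(M\epsilon)$.*

**Proof.** Take $A^{(i)}=s\Omega$ with $s=\pm2\sqrt\epsilon$, and $K_0=0$. The Riccati solution is $pI$ with $p\ge1$, so $K^*=\frac p{1+p}s\Omega$. Completing the square gives $C_{\rm avg}(K)-C_{\rm avg}(K^*)\ge\sigma(1+p)\|K-K^*\|_F^2\ge\|K-K^*\|_F^2$. The two optimal gains are more than $2\sqrt\epsilon$ apart, so Lemma 1 applies. ∎

The last example shows that the dependence on the level $J$ cannot be dropped.

**Proposition 3.** *For every $M\ge\epsilon^{-2}$, there are two fleets with $\|A^{(i)}\|$ and $C^{(i)}(K_0)$ bounded by an absolute constant for which correctness requires $T\ge c_\Lambda\log(1/\delta)/\epsilon^2$.*

**Proof.** Take $A^{(1)}=(3/2+s)I$, $A^{(i)}=0$ for $i>1$, and $K_0=\frac34I$. The two fleets have $s=0$ and $s=c_2\epsilon\le1/8$. Put $\varphi(x)=2\sigma(1+x^2)/(1-x^2)$.

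In the first fleet, the gain $(1/2+\epsilon)I$ has average cost at most $\varphi(1/2+\epsilon)+O(1/(M\epsilon))\le\varphi(1/2)+O(\epsilon)$.

If $K$ stabilizes the second fleet, both of its eigenvalues have modulus above $1/2+c_2\epsilon$. By Schur's inequality $\|K^t\|_F^2\ge\sum_j|\lambda_j(K)|^{2t}$, its average cost in the first fleet is at least $(1-1/M)\varphi(1/2+c_2\epsilon)$. Since $\varphi'\ge2$ on $[1/2,1)$, such a gain is not $\epsilon$-optimal there when $c_2$ is a large absolute constant. Apply Lemma 1 with $m=1$. ∎

## 6 The `OneShotLQR` Algorithm

Our main algorithm uses one further assumption, which Theorem 2 removes.

**Assumption 3.** We have $n_u\ge2$, and $\|B^{(i)}\|\ge1/\kappa$ for every $i$.

This requires no controllability or rank condition beyond $B^{(i)}\ne0$.

**Algorithm description.** Let $\rho=\kappa^{-c}$ be the radius from Lemma 2 below. The *probing gains* are $K_0+\frac\rho4\nu$, where $\nu$ ranges over the $p=\binom{d+4}4$ nonnegative integer matrices whose entries sum to at most $4$.

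A *sweep* runs one rollout of length 1 and one of length 2 at each probing gain. It produces a vector in $\mathbb R^{2p}$, whose mean for agent $i$ we denote by $m_i$. The costs $C^{(i)}_1$ and $C^{(i)}_2$ are polynomials of degree at most $4$ in $K$, so $m_i$ determines them. A decoder $\Phi_\pi$ recovers a model from these polynomials, and a Taylor correction removes most of the bias in that model's cost.

**Algorithm 1 (`OneShotLQR`).** Set $n=\lfloor T/(4p)\rfloor$ and $q=\lceil\log_2(2M)\rceil$.

1. Agent $i$ averages $n$ sweeps to obtain a pilot estimate $\bar m_i$.
2. It runs $n$ fresh sweeps. For each $k\in[q]$, it forms $k$ disjoint blocks of $\lfloor n/k\rfloor$ of them, with means $Z^{(i)}_{k,1},\dots,Z^{(i)}_{k,k}$. It sends the pilot and all block means to the server.
3. The server selects a pivot $\pi_i$ from $\bar m_i$ as in Algorithm 2. With $\Psi_i(z,K)=C(K;\Phi_{\pi_i}(z))$, it defines
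$$\widehat C_i(K)=\sum_{k=0}^q\frac1{k!}D_z^k\Psi_i(\bar m_i,K)\big[Z^{(i)}_{k,1}-\bar m_i,\dots,Z^{(i)}_{k,k}-\bar m_i\big]. \tag{3}$$
4. It returns a minimizer $\widehat K$ of $\widehat C=\frac1M\sum_i\widehat C_i$ over
$$\mathcal F=\{K:\max_i\Psi_i(\bar m_i,K)\le3J/2\}.$$

If a step is undefined, the algorithm returns $K_0$.

**Algorithm 2 (Decoder $\Phi_\pi$).** We give the formulas for $R=I$. In general, compose the polynomials below with $K\mapsto R^{-1/2}K$, and multiply the decoded $B$ on the right by $R^{1/2}$. The inputs are $z\in\mathbb C^{2p}$ and a pivot $\pi=(j,l)\in[n_x]\times[n_u]$. Fix an input index $l'\ne l$.

1. Interpolate the length-1 and length-2 entries of $z$ by polynomials $g$ and $f$ of degree at most $4$. Let $g_k,f_k$ denote their homogeneous parts of degree $k$.
2. Let $\Sigma$ be the symmetric matrix of the quadratic form $y\mapsto g_2(\mathsf e_1y^\top)$.
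3. Define $\phi(y,u)=f_4(uy^\top)/g_2(uy^\top)$, with $\phi=0$ when $uy^\top=0$. Define also
$$\chi(u)_a=\tfrac14\big[\phi(\mathsf e_a+\mathsf e_j,u)-\phi(\mathsf e_a-\mathsf e_j,u)\big],$$
$$\psi(y,x)=\tfrac14\big[2f_3(\mathsf e_lx^\top)-f_3(\mathsf e_lx^\top+\mathsf e_{l'}y^\top)-f_3(\mathsf e_lx^\top-\mathsf e_{l'}y^\top)\big].$$
4. Put $\beta=\sqrt{\phi(\mathsf e_j,\mathsf e_l)}$, using the principal branch, and $\Gamma=\beta I+\beta^{-1}\chi(\mathsf e_l)\mathsf e_j^\top$.
5. Return $(A,B,\Sigma)$, where $A$ and $B$ solve, for all $a$ and $k$,
$$2\Gamma B\mathsf e_k=\chi(\mathsf e_l+\mathsf e_k)-\chi(\mathsf e_l-\mathsf e_k),$$
$$2(\Gamma A\Sigma)_{ak}=\psi(\mathsf e_a+\mathsf e_j,\mathsf e_k)-\psi(\mathsf e_a-\mathsf e_j,\mathsf e_k).$$

The pivot $\pi_i$ maximizes $\phi(\mathsf e_j,\mathsf e_l)$ at $z=\bar m_i$.

## 7 Background on the Single-Agent Cost

The first lemma is a complex version of the perturbation bounds of Fazel et al. (2018).

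**Lemma 2 (Complex perturbations).** *There is $\rho=\kappa^{-c}\le1/(2\kappa)$ with the following property. Let $\theta=(A,B,\Sigma)$ and $K$ be real, with*
$$\|A\|,\|B\|,\|\Sigma\|\le2\kappa^2,\qquad\Sigma\succeq I/(2\kappa),\qquad C(K;\theta)\le2J.$$
*Then $\|K\|_F\lesssim1$. For complex $K'$ and $\theta'$ within distance $\rho$ of $K$ and $\theta$, the function $C$ is holomorphic, its first two derivatives are $\lesssim1$, and*
$$|C(K';\theta')-C(K;\theta)|\le J/4,\qquad |C(K';\theta')-C_\tau(K';\theta')|\lesssim(1-\rho)^\tau .$$

**Lemma 3 (Gradient domination; Fazel et al., 2018, as stated in Wang et al., 2026, Lemma 2).** *Let $\Sigma^*_i=\mathbb E\sum_tx_tx_t^\top$ for agent $i$ under its unique optimal gain $K_i^*$. Every $K$ stabilizing agent $i$ satisfies*
$$C^{(i)}(K)-C^{(i)}(K_i^*)\le\lambda_i\|\nabla C^{(i)}(K)\|_F^2,\qquad\lambda_i=\frac{\|\Sigma_i^*\|}{4\mu^2\sigma_{\min}(R)}.$$

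Since $\mu\le\|\Sigma_i^*\|\le J/\sigma_{\min}(Q)$, we have $1\lesssim\lambda_i\lesssim1$.

## 8 Main Results

To compare with Wang et al., define $\mathcal G^0=\{K:C^{(i)}(K)\le C^{(i)}(K_0)\text{ for all }i\}$ and
$$\Delta_i=C^{(i)}(K_0)-C^{(i)}(K_i^*),\qquad\zeta=\max_i\sup_{\mathcal G^0}\|\nabla C^{(i)}-\nabla C_{\rm avg}\|_F,\qquad\mathcal B_i=\lambda_i\zeta^2 .$$
Throughout, $\epsilon,\delta\in(0,1)$, and
$$\mathsf T(a)=\log\frac{2M}\delta+\frac{\log(2/\delta)}{Ma}.$$

### 8.1 Multi-input systems

**Definition 1.** A pair $(\mathcal F,\widehat C)$ is an *$\eta$-surrogate* if $\mathcal F$ is compact, $\mathcal G(J)\subseteq\mathcal F\subseteq\mathcal G(2J)$, and
$$|\widehat C-C_{\rm avg}|\le\eta,\qquad\|\nabla\widehat C-\nabla C_{\rm avg}\|_F\le\eta$$
at every real gain within distance $\rho/4$ of $\mathcal F$.

The key estimate gives the full variance reduction simultaneously on every component of $\mathcal G(J)$, although all data are collected near $K_0$.

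**Lemma 4 (Uniform variance reduction).** *Under Assumptions 1–3, if $T\ge\kappa^c\,\mathsf T(\eta^2)$, then Algorithm 1 constructs an $\eta$-surrogate with probability at least $1-\delta$.*

**Theorem 1 (Arbitrary heterogeneity).** *Under Assumptions 1–3, `OneShotLQR` uses one communication round and at most $T$ rollouts per agent, each of length at most two. Part 1 below always holds, and each other part holds with probability at least $1-\delta$.*

1. ***(Stability of the local policies)*** *Every probing gain stabilizes all agents.*

2. ***(Global optimality)*** *If $T\ge\kappa^c\,\mathsf T(\epsilon^2)$, then $\widehat K\in\mathcal G(2J)$ and*
$$C_{\rm avg}(\widehat K)\le C^\star_J+\epsilon .$$

3. ***(Fast rate)*** *Let $\mathcal K^\star$ be the set of minimizers of $C_{\rm avg}$ over $\mathcal G(J)$. Suppose that, for some $\gamma\in(0,1]$,*
$$C_{\rm avg}(K)-C_J^\star\ge\gamma\operatorname{dist}(K,\mathcal K^\star)^2\quad\text{on }\mathcal G(2J).$$
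*Then $T\ge\kappa^c\,\mathsf T(\gamma\epsilon)$ suffices in part 2.*

4. ***(Each agent's cost)*** *Suppose $\epsilon+2\mathcal B_i\le\Delta_i$ for all $i$, and $T\ge\kappa^c\,\mathsf T(\epsilon)$. Replace the minimization in step 4 by gradient descent on $\widehat C$ from $K_0$, with a suitable step size $\alpha=\kappa^{-c}$. Then all iterates lie in $\mathcal G^0$, and after $N\ge\kappa^c\log(2/\epsilon)$ steps,*
$$C^{(i)}(K_N)-C^{(i)}(K_i^*)\le\epsilon+2\mathcal B_i\quad\text{for all }i.$$

**Main Takeaways.** Part 2 has neither a heterogeneity condition nor a bias. By Propositions 1 and 2, parts 2–4 have the optimal dependence on $M$, $\epsilon$ and $\delta$, apart from the additive term $\log(2M/\delta)$.

Part 4 covers the regime of Wang et al. Their Lemma 3 shows that $\mathcal B_i$ is at most their bias $\mathcal B$. Their heterogeneity hypothesis gives $\mathcal B_i\le\Delta_i/16$, so part 4 applies for all $\epsilon\le\frac78\min_i\Delta_i$.

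Part 4 also needs only polynomially many arithmetic operations. The $k$-th term of (3) and its gradient can be computed by automatic differentiation in the algebra $\mathbb R[t_1,\dots,t_k]/(t_1^2,\dots,t_k^2)$, which has dimension $2^k\le4M$.

### 8.2 General systems

**Theorem 2.** *Under Assumptions 1 and 2 alone, there is a one-round algorithm satisfying parts 2–4 of Theorem 1, with each requirement $T\ge\kappa^c\,\mathsf T(a)$ replaced by*
$$T\ge\big(\kappa\log(e/a)\big)^{cd}\,\mathsf T(a).$$
*On the same event, every gain $K$ run by agent $i$ satisfies $C^{(i)}(K)\le2J$.*

**Discussion.** Theorem 2 uses the feedback and standing assumptions of Wang et al., with their heterogeneity condition deleted. In fixed dimension, it retains the optimal rates up to logarithmic factors. Assumption 3 removes these factors, makes the constants polynomial, and keeps all probing near $K_0$.

## 9 Conclusions and Future Work

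Similar dynamics are not needed to learn the best common LQR gain with linear speedup. It is enough that the individual costs at that gain stay bounded. The optimal rate is $1/(M\epsilon^2)$ in general and $1/(M\epsilon)$ under quadratic growth.

Three limitations remain. We have not obtained polynomial constants for single-input systems. The messages of Algorithm 1 contain no states, but they do reveal an approximate model to the server. Finally, we give no efficient method for the global minimization, and closely related simultaneous stabilization problems are NP-hard (Blondel and Tsitsiklis, 1997).

## References

- V. Blondel and J. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM J. Control Optim.*, 1997.
- W. Chang and A. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.
- M. Fazel, R. Ge, S. Kakade and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.
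- T. Fujinami, B. Lee, N. Matni and G. Pappas. Policy gradient for LQR with domain randomization. arXiv:2503.24371, 2025.
- J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183, 2017.
- V. Kanakeri, S. Bajaj, A. Verma, V. Gupta and A. Mitra. Harnessing data from clustered LQR systems: Personalized and collaborative policy optimization. arXiv:2511.17489, 2025.
- V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint, 2023.
- J. Lee and N. Matni. Globally convergent federated LQR for heterogeneous dynamics. arXiv:2612.31165, 2026.
- D. Malik, A. Pananjady, K. Bhatia, K. Khamaru, P. Bartlett and M. Wainwright. Derivative-free methods for policy optimization: Guarantees for linear quadratic systems. *AISTATS*, 2019.
- A. N. Moghaddam, A. Olshevsky and B. Gharesifard. Sample complexity of the linear quadratic regulator: A reinforcement learning lens. arXiv:2404.10851, 2024.
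- A. Nguyen-Le and N. Matni. On globally optimal stochastic policy gradient methods for domain randomized LQR synthesis. arXiv:2603.14197, 2026.
- C. Stamouli, L. Toso, A. Tsiamis, G. Pappas and J. Anderson. Policy gradient bounds in multitask LQR. arXiv:2509.19266, 2025.
- Y. Sui, A. Gotovos, J. Burdick and A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- H. Wang, L. Toso, A. Mitra and J. Anderson. Model-free learning with heterogeneous dynamical systems: A federated LQR approach. *TMLR*, 2026. arXiv:2308.11743.
- Y. Zhang, J. Duchi and M. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 2013.

## A Appendix

### A.1 Appendix Roadmap

Section A.2 proves the perturbation lemma, and Section A.3 analyzes the decoder. Sections A.4 and A.5 prove Lemma 4 and Theorem 1. Section A.6 proves Theorem 2, and Section A.7 proves Lemma 1.

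### A.2 Proof of Lemma 2

Let $F=A-BK$ and $P=\sum_t(F^\top)^t(Q+K^\top RK)F^t$. From $\operatorname{tr}(P\Sigma)\le2J$ we get $\operatorname{tr}P\lesssim1$. Since $P\succeq Q+K^\top RK$, also $\|P^{-1}\|\lesssim1$ and $\|K\|_F\lesssim1$. The inequality $F^\top PF\preceq P-Q$ gives
$$\|P^{1/2}FP^{-1/2}\|\le1-2a\quad\text{for some }a\gtrsim1.$$

For complex perturbations of size at most some $\rho_0\gtrsim1$, the matrix $F'=A'-B'K'$ therefore satisfies $\|P^{1/2}F'P^{-1/2}\|\le1-a$. Hence $\|F'^t\|\lesssim(1-a)^t$. The series (1) converges uniformly to a holomorphic function of modulus $\lesssim1$, with tail $\lesssim(1-a)^\tau$.

Cauchy's estimates bound the first two derivatives on the balls of radius $\rho_0/2$. Finally, $J\ge\operatorname{tr}(Q\Sigma_0)\gtrsim1$. We may thus choose $\rho=\kappa^{-c}\le\min\{a,\rho_0/2,1/(2\kappa)\}$ so that the cost varies by at most $J/4$. ∎

### A.3 The decoder

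**Lemma 5.** *Under Assumptions 1–3, there is $\rho_1\gtrsim1$ with the following property. If $\|\bar m_i-m_i\|\le\rho_1$, then*
$$\Phi_{\pi_i}(m_i)=(\pm A^{(i)},\pm B^{(i)},\Sigma_0),$$
*with a common sign. Moreover, on the complex ball $\|z-m_i\|<13\rho_1$, the map $\Phi_{\pi_i}$ is holomorphic, is real at real $z$, and stays within $\rho$ of this value.*

The sign is harmless, because (1) is unchanged when $(A,B)$ is negated.

**Proof.** The reduction to $R=I$ changes all bounds by powers of $\kappa$. Drop the agent index, and write $k_a^\top$ for the rows of $K$ and $b_h$ for the columns of $B$. At $z=m_i$, expanding (1) gives
$$g_2(K)=\operatorname{tr}(K\Sigma_0K^\top),\qquad f_4(K)=\operatorname{tr}\big(KBK\Sigma_0(KBK)^\top\big),$$
$$f_3(K)=-2\sum_{a,h}(k_a^\top b_h)(k_a^\top A\Sigma_0k_h).$$
So step 2 returns $\Sigma_0$, and
$$\phi(y,u)=(y^\top Bu)^2,\qquad\chi(u)=(Bu)_j\,Bu .$$
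When $k_l=x$, $k_{l'}=y$ and the other rows vanish, the four terms of $f_3$ have degrees $0,1,2,3$ in $y$. The definition of $\psi$ isolates the quadratic one:
$$\psi(y,x)=(y^\top b_l)(y^\top A\Sigma_0x).$$

Suppose $B_{jl}\ne0$, and choose the sign of $(A,B)$ so that $B_{jl}>0$. Then $\beta=B_{jl}$, and
$$\Gamma=\beta I+b_l\mathsf e_j^\top,\qquad\Gamma^{-1}=\frac1\beta\Big(I-\frac{b_l\mathsf e_j^\top}{2\beta}\Big).$$
The first right-hand side in step 5 is $2(\beta b_k+B_{jk}b_l)=2\Gamma b_k$. With $v=A\Sigma_0\mathsf e_k$, the second is $2(\beta v_a+B_{al}v_j)=2(\Gamma v)_a$. Decoding is therefore exact at $m_i$.

We now bound the effect of perturbing $z$. Newton's interpolation formula reads
$$f(K_0+\tfrac\rho4X)=\sum_{|\nu|\le4}\binom X\nu\Delta^\nu f(K_0),$$
where $\Delta^\nu$ is the mixed forward difference with step $\rho/4$. Since $p$, $1/\rho$ and $\|K_0\|_F$ are $\lesssim1$, each value of $g_2,f_3,f_4$ used by the decoder is a linear functional of $z$ with norm $\lesssim1$.

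At $m_i$, every denominator $g_2(uy^\top)$ that is used is at least $\mu$. Also $\max_{j,l}B_{jl}^2\gtrsim1$ by Assumption 3. For small enough $\rho_1\gtrsim1$, the selected pivot thus has $|B_{jl}|\gtrsim1$.

The decoder consists of a bounded number of stages: linear maps, products, entrywise divisions, one square root and two matrix inversions. At $m_i$, all operands and required inverses are $\lesssim1$, and the argument of the square root is $\gtrsim1$. Each stage is therefore holomorphic and $\kappa^c$-Lipschitz on a ball of radius $\kappa^{-c}$. The same holds for their composition, and decreasing $\rho_1$ finishes the proof. ∎

### A.4 Proof of Lemma 4

**Outline.** We show that each agent's error has size $n^{-1/2}$ and mean $(Mn)^{-1/2}$. We then average over agents and use holomorphy to make the bound uniform in $K$.

**A good event.** Every sweep has norm at most some $\bar z\lesssim1$. Fix an agent, drop its index where convenient, and set
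$$V_0=\|\bar m-m\|,\qquad V_k=\frac1k\sum_{j=1}^k\|Z_{k,j}-\bar m\|\quad(1\le k\le q).$$
The hypothesis on $T$ gives $n\ge\kappa^c\log(2M/\delta)$, with $c$ as large as we need. In particular $\lfloor n/k\rfloor\ge n/(2k)$, so $\mathbb EV_k\le3\bar z\sqrt{(k+1)/n}$.

Changing one of the $2n$ sweeps changes $V_k$ by at most $4\bar z/n$. McDiarmid's inequality gives
$$\mathbb P(V_k>\mathbb EV_k+t)\le e^{-nt^2/(16\bar z^2)}.$$
Hence the sub-Gaussian norms satisfy $\|V_k\|_{\psi_2}\lesssim\sqrt{(k+1)/n}$. Also $\mathbb EV_k\le\rho_1/2$, so the event $\mathcal E_i=\{V_0,\dots,V_q\le\rho_1\}$ satisfies
$$\mathbb P(\mathcal E_i^c)\le(q+1)e^{-n\rho_1^2/(64\bar z^2)}\le\frac\delta{2Mn}. \tag{4}$$

**Size of one agent's error.** Let $\mathcal U$ be the open complex $\rho$-neighborhood of $\mathcal G(2J)$, and fix $K\in\mathcal U$. Suppose $V_0\le\rho_1$. By Lemmas 2 and 5, $\Psi(\cdot,K)$ is holomorphic and bounded by $b=3J$ on the ball of radius $12\rho_1$ about $\bar m$. Moreover, $\Psi(m,K)=C^{(i)}(K)$.

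For unit vectors $v_j$, apply Cauchy's estimate to $\Psi(\bar m+\sum_jt_jv_j,K)$ on the polydisc $|t_j|<12\rho_1/k$. Using $k^k/k!\le3^k$ and multilinearity, we get for all $v_j$
$$\frac1{k!}\big|D_z^k\Psi(\bar m,K)[v_1,\dots,v_k]\big|\le b\prod_{j=1}^k\frac{\|v_j\|}{4\rho_1}. \tag{5}$$

Define $r_i=\widehat C_i-C^{(i)}$ on $\mathcal E_i$, and $r_i=0$ otherwise. On $\mathcal E_i$, inequality (5) and the AM–GM inequality bound the $k$-th term of (3), for $k\ge1$, by
$$b\Big(\frac{V_k}{4\rho_1}\Big)^k\le b\,4^{-k}\frac{V_k}{\rho_1}.$$
Summing the Taylor series also gives $|\Psi(\bar m,K)-\Psi(m,K)|\le bV_0/\rho_1$. Thus
$$|r_i(K)|\le\frac b{\rho_1}\sum_{k=0}^q4^{-k}V_k,\qquad\|r_i(K)\|_{\psi_2}\lesssim n^{-1/2}. \tag{6}$$

**Mean of one agent's error.** Condition on a pilot with $V_0\le\rho_1$. For each $k$, the $k$ block means are independent with mean $m$. The conditional mean of (3) is therefore the order-$q$ Taylor polynomial of $\Psi(\cdot,K)$ at $\bar m$, evaluated at $m$. By (5), it differs from $C^{(i)}(K)$ by at most $b\,4^{-q}V_0/\rho_1$.

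By independence and (5), the $k$-th term has conditional second moment at most
$$b^2(4\rho_1)^{-2k}\big(\rho_1^2+2k\bar z^2/n\big)^k\le b^28^{-k}.$$
So $\widehat C_i(K)-C^{(i)}(K)$ has conditional $L^2$ norm at most $3b$. Cauchy–Schwarz controls the part discarded outside $\mathcal E_i$. With (4) and $4^{-q}\le M^{-1/2}$, this gives
$$|\mathbb Er_i(K)|\le\frac{b\,4^{-q}\,\mathbb EV_0}{\rho_1}+3b\sqrt{\mathbb P(\mathcal E_i^c)}\lesssim(Mn)^{-1/2}. \tag{7}$$

**Averaging and uniformity.** Put $r=\frac1M\sum_ir_i$. For independent centered variables, $\|\sum_iX_i\|_{\psi_2}^2\le c\sum_i\|X_i\|_{\psi_2}^2$ (Vershynin, 2018, Proposition 2.6.1). Applying this to real and imaginary parts, (6) and (7) give
$$\|r(K)\|_{L^s}\lesssim\sqrt{s/(Mn)}\qquad(s\ge1,\ K\in\mathcal U).$$

The function $r$ is holomorphic on $\mathcal U$, so $|r|^s$ is subharmonic. Let $\mathcal U'$ be the open complex $\rho/2$-neighborhood of $\mathcal G(2J)$, and let $\mathsf v$ be the volume of a ball of radius $\rho/2$ in $\mathbb C^d$. The sub-mean-value inequality gives
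$$\mathbb E\sup_{\mathcal U'}|r|^s\le\frac1{\mathsf v}\int_{\mathcal U}\mathbb E|r|^s\le\kappa^{cd}\sup_{K\in\mathcal U}\mathbb E|r(K)|^s .$$
Take $s=d+\log(2/\delta)$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sup_{\mathcal U'}|r|\lesssim\sqrt{\frac{\log(2/\delta)}{Mn}}.$$
Cauchy's estimate gives the same bound for $\|\nabla r\|_F$ within $\rho/4$ of $\mathcal G(2J)$. Both are at most $\eta$ under the hypothesis on $T$.

By (4), all the events $\mathcal E_i$ hold with probability at least $1-\delta/2$. Then $r=\widehat C-C_{\rm avg}$, and each pilot model is within $\rho$ of the true model up to sign. Applying Lemma 2 at both models shows that $\mathcal F$ is compact and that $\mathcal G(J)\subseteq\mathcal F\subseteq\mathcal G(2J)$. ∎

### A.5 Proof of Theorem 1

Part 1 follows from Lemma 2, since the probing gains are within $\rho$ of $K_0$. The other parts use only that $(\mathcal F,\widehat C)$ is an $\eta$-surrogate, which Lemma 4 provides. Write $r=\widehat C-C_{\rm avg}$.

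**Part 2.** Every $K'\in\mathcal K^\star$ belongs to $\mathcal F$, so $\widehat C(\widehat K)\le\widehat C(K')$. Hence
$$C_{\rm avg}(\widehat K)-C_J^\star\le r(K')-r(\widehat K)\le2\eta. \tag{8}$$
Take $\eta=\epsilon/2$.

**Part 3.** The function $r$ is $(8\eta/\rho)$-Lipschitz on $\mathcal F$. For points within $\rho/4$ of each other, this follows by integrating $\nabla r$ along the segment. For other pairs, it follows from $|r|\le\eta$.

Choose $K'$ in (8) nearest to $\widehat K$, at distance $h$. Then
$$\gamma h^2\le C_{\rm avg}(\widehat K)-C_J^\star\le8\eta h/\rho.$$
The gap is therefore at most $64\eta^2/(\rho^2\gamma)$. Take $\eta=\rho\sqrt{\gamma\epsilon}/8$.

**Part 4.** Choose $\eta=\kappa^{-c}\sqrt\epsilon$ with $4\lambda_i\eta^2\le\epsilon$ for all $i$. Let $K\in\mathcal G^0\subseteq\mathcal F$ and $G=\nabla\widehat C(K)$. Then $\|G\|_F\lesssim1$ and $\|G-\nabla C^{(i)}(K)\|_F\le\zeta+\eta$.

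Choose $\alpha=\kappa^{-c}\le2\min_i\lambda_i$ so that $\alpha\|G\|_F\le\rho$ for all such $K$, and so that $1/\alpha$ exceeds the Hessian bound of Lemma 2. With $\Delta_i(K)=C^{(i)}(K)-C^{(i)}(K_i^*)$, smoothness and Lemma 3 give
$$\begin{aligned}\Delta_i(K-\alpha G)&\le\Delta_i(K)-\frac\alpha2\|\nabla C^{(i)}(K)\|_F^2+\frac\alpha2(\zeta+\eta)^2\\&\le\Big(1-\frac\alpha{2\lambda_i}\Big)\Delta_i(K)+\frac\alpha{2\lambda_i}\Big(2\mathcal B_i+\frac\epsilon2\Big).\end{aligned}$$
The last line is a convex combination of two numbers at most $\Delta_i$, so the next iterate lies in $\mathcal G^0$. Iterating gives
$$\Delta_i(K_N)\le e^{-\alpha N/(2\lambda_i)}J+2\mathcal B_i+\epsilon/2\le\epsilon+2\mathcal B_i .\qquad∎$$

### A.6 Proof of Theorem 2

**Outline.** By Section A.5, it suffices to construct an $\eta$-surrogate for $\eta\le1$. Each agent maps its own sublevel set and then interpolates its finite-horizon cost there.

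All rollouts have length $\tau=\lceil\kappa^c\log(e/\eta)\rceil$. We choose $c$ so that the truncation error in Lemma 2 is at most $\min\{J/8,\rho\eta/8\}$.

**Connectedness.** The compact set $\mathcal L_i=\{C^{(i)}\le J\}$ is connected. Indeed, minimize $C^{(i)}$ over any one of its components. The gradient vanishes at the minimizer, since otherwise a short descent segment would stay in the component and lower the cost. By Lemma 3, every component contains $K_i^*$.

**Exploration.** Tile the space of gains by closed cubes centered on $K_0+\frac\rho{2\sqrt d}\mathbb Z^d$. Each cube lies within $\rho/4$ of its center. Call two centers neighbors if their cubes meet.

To *test* a center, agent $i$ averages $n_0$ rollouts there and accepts it if the average is at most $3J/2$. The agent tests $K_0$, and then repeatedly tests all untested neighbors of accepted centers.

Call a test accurate if its average is within $J/4$ of $C^{(i)}$. While all tests are accurate, accepted centers have cost at most $7J/4$. By Lemma 2, every gain within $\rho$ of them has cost at most $2J$. This includes the next center tested, whose rollouts are therefore bounded by $2JH^2/\mu$.

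At most $\kappa^{cd}$ centers have cost at most $2J$, and we cap the number of tests at this value. By Hoeffding's inequality and a union bound, some $n_0\lesssim\log(2M/\delta)$ makes all tests of all agents accurate with probability at least $1-\delta/2$. Condition on such an exploration outcome.

The center of any cube meeting $\mathcal L_i$ has cost at most $5J/4$, so it is accepted when tested. By connectedness, all such centers are reached.

Let $\mathcal F_i$ and $\mathcal S_i$ be the closed neighborhoods of the accepted centers with radii $\rho/4$ and $\rho$. Put $\mathcal F=\bigcap_i\mathcal F_i$ and $\mathcal S=\bigcap_i\mathcal S_i$. Then
$$\mathcal G(J)\subseteq\mathcal F\subseteq\mathcal S\subseteq\mathcal G(2J),$$
and $\mathcal S$ contains the closed $\rho/2$-neighborhood of $\mathcal F$.

**Interpolation.** The cost $C_\tau^{(i)}$ is a polynomial in $K$ of degree at most $2\tau$. Such polynomials form a space of dimension $D\le(2\tau+1)^d$.

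On any compact set with nonempty interior, choose $D$ points maximizing the absolute determinant of the evaluation matrix of a basis. These are its Fekete points. By Cramer's rule, their Lagrange polynomials are bounded by $1$ on the set.

Agent $i$ averages $n_1$ fresh rollouts at each Fekete point of $\mathcal S_i$. It sends the interpolating polynomial $\widehat C_i$ and its accepted centers. The server sets $\widehat C=\frac1M\sum_i\widehat C_i$.

The error $r=\frac1M\sum_i(\widehat C_i-C_\tau^{(i)})$ is a polynomial of degree at most $2\tau$. At each point of $\mathcal S$, it is a sum of $MDn_1$ independent centered terms, each of size $\lesssim1/(Mn_1)$. Apply Hoeffding's inequality at the Fekete points of $\mathcal S$, and interpolate from them. With probability at least $1-\delta/2$,
$$\sup_{\mathcal S}|r|\lesssim D\sqrt{\frac{D\log(4D/\delta)}{Mn_1}}.$$

Bernstein's inequality states that $|P'(0)|\le(\deg P)\max_{[-1,1]}|P|$ for a univariate polynomial $P$. Applied along lines, it gives $\|\nabla r\|_F\le(8\tau/\rho)\sup_{\mathcal S}|r|$ within $\rho/4$ of $\mathcal F$. On the same set, Lemma 2 and Cauchy's estimate bound the truncation error and its gradient by $\eta/2$. Thus
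$$n_1=\Big\lceil\kappa^c\tau^2D^3\,\frac{\log(4D/\delta)}{M\eta^2}\Big\rceil$$
yields an $\eta$-surrogate. Each agent uses at most
$$\kappa^{cd}n_0+Dn_1\le\big(\kappa\log(e/\eta)\big)^{cd}\,\mathsf T(\eta^2)$$
rollouts, all at gains with $C^{(i)}\le2J$. ∎

### A.7 Proof of Lemma 1

Modify the algorithm to stop before any rollout whose expected cost exceeds $\Lambda$ in both fleets. This leaves every successful run unchanged.

**One rollout.** Consider a rollout with expected cost at most $\Lambda$ in one fleet. Let $F$ be its closed loop there, and $F'$ its closed loop in the other fleet. Put $W=I+K^\top K$ and $\ell=2\Lambda$. Then $\|W\|\le\ell$ and $\sum_{t<\tau}\|F^t\|^2\le\ell$. For $t<\tau$, Cauchy–Schwarz gives
$$(t+1)\|F^t\|\le\sum_{j=0}^t\|F^j\|\|F^{t-j}\|\le\ell .$$
Writing $F^t=F^{\lfloor t/2\rfloor}F^{\lceil t/2\rceil}$ improves this to $\|F^t\|\le4\ell^2/(t+1)^2$. Hence $\sum_{t<\tau}\|F^t\|\le7\ell^2$.

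Let $x$ and $x'$ be the two length-$\tau$ trajectories from the same initial state, viewed as stacked vectors. We have
$$x_t'-x_t=\sum_{j<t}F^{t-1-j}(F'-F)x_j'.$$
Young's convolution inequality gives $\|x'-x\|\le7\ell^2s\|x'\|$. For $s\le c_\Lambda$, it follows that $\|x'-x\|\le14\ell^2s\|x\|$. Since $I\preceq W\preceq\ell I$, the ratio of the square roots of the two costs lies within $14\ell^{5/2}s$ of $1$.

Given $v$, the two log-costs are therefore translates of $Y$ whose shifts differ by some $h$ with $|h|\le c\ell^{5/2}s$. Let $w$ be the density of $Y$. Since $\int((\sqrt w)')^2=\pi^2/4$, the two translates have Hellinger affinity
$$\int\sqrt{w(y)w(y-h)}\,dy\ge1-\frac{\pi^2h^2}8 .$$
Affinity is jointly concave, so averaging over $v$ preserves the bound. The two laws of the observed cost thus have affinity at least $1-c\ell^5s^2\ge1/2$.

**The whole run.** Rollouts of unchanged agents have affinity $1$, and there are at most $mT$ other rollouts. By backward induction over the rollouts, the laws $\mathbb P_0,\mathbb P_1$ of the full transcript have affinity at least $(1-c\ell^5s^2)^{mT}$.

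No gain is $\epsilon$-optimal for both fleets, so the output identifies the fleet with error at most $\delta$ under each law. Le Cam's inequality gives
$$2\delta\ge\int\min(d\mathbb P_0,d\mathbb P_1)\ge\frac12\Big(\int\sqrt{d\mathbb P_0\,d\mathbb P_1}\Big)^2\ge\frac12e^{-4c\ell^5s^2mT}.$$
For $\delta\le1/8$, we have $\log(1/(4\delta))\ge\frac13\log(1/\delta)$, and the claim follows. ∎
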